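\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}[theorem]{Counterexample}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\w}{\mathbb{W}}
\newcommand{\ow}{\overline{\mathbb{W}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

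\title{Learning on Persistence Measures without Rescaling the Template}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persistence measures generalize persistence diagrams and their expectations. Elchesen, Hartsock, Perea and Rask proposed to approximate continuous functions of such measures, on sets that are compact for the partial $\infty$-optimal transport distance, by polynomials in the integrals of all rescaled translates of one template function. We prove that on the completion of the finite measures of bounded persistence no rescaling is needed: the translates of any nonzero template are enough. On three larger spaces, including that of all Radon measures, we determine exactly which templates work and how many scales a general template needs. We then characterize the relatively compact sets of persistence measures, answering a question of the same authors, and show that the approximation theorem holds on no other sets. Finally, for measures on a bounded window, we compute for every $N$ the optimal error in approximating Lipschitz functions from $N$ features.
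\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes a filtered space by its \emph{persistence diagram}, which records the birth and death of each topological feature as a point of the half-plane $\w=\{(b,d)\in\R^2\mid b<d\}$. When the data are random, or so large that they must be subsampled, one works with the average of many diagrams. This average is a Radon measure on $\w$ \cite{CD19}. The bottleneck distance extends to such measures as a partial optimal transport distance $\OT_\infty$ \cite{DL21}.

A classifier or regressor is then a function $F$ on the space $\M$ of Radon measures on $\w$. The simplest such functions are the \emph{features} $\hat g(\mu)=\int g\,d\mu$ with $g\in C_c(\w)$. Elchesen, Hartsock, Perea and Rask \cite{EHPR22} fix one function $f\in C_c(\w)$, the \emph{template}, and form the system $T(f)$ of all its rescaled translates $f(a\x+\mathbf b)$. Their main theorem \cite[Theorem 3.9]{EHPR22} asserts that polynomials in the resulting features approximate every continuous $F$ uniformly on compact sets. We call a system with this property \emph{universal}.

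Their argument shrinks the template until it fits between two given points, so it uses arbitrarily small scales. Each of their experiments, however, uses a single scale. In this paper we ask which scales are really needed and which templates may be used. We also ask on which sets approximation is possible, and with how many features.

\subsection{Contributions}
Our main result is Theorem \ref{thm:main}. Its first part concerns the space $\M_f^\infty$ of measures that have bounded persistence and finite mass away from the diagonal $\Delta$. This is the completion of the finite measures of bounded persistence \cite[Theorem 5.5]{EHPR22}. We show that on $\M_f^\infty$ \emph{the translates of any nonzero template are universal}. The template may be very wide and may change sign, and we use only translates supported inside $\w$.

The other parts of the theorem treat the spaces obtained by dropping the bound on persistence ($\M_f$), the bound on mass ($\M^\infty$), or both ($\M$). They are summarized below, where $\Phi$ is the Fourier--Laplace transform of $f$.

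\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Space & $T(f)$ is universal if and only if & Scales that then suffice\\
\hline
$\M_f^\infty$ & $f\neq0$ & any one scale\\
$\M_f$ & $\Phi^{-1}(0)$ contains no non-real line through $0$ & a generic pair\\
$\M^\infty$ & $\int_L f\ne0$ for some line $L$ parallel to $\Delta$ & any sequence tending to $0$\\
$\M$ & $\int f\neq0$ & any sequence tending to $0$\\
\hline
\end{tabular}
\end{center}

\noindent No entry of the last column can be reduced for a general template (Counterexample \ref{ex:scales}). The last two rows also correct \cite[Theorem 3.9]{EHPR22}, which is stated for every $f$. The proof given there separates measures by functions in the \emph{algebra} generated by $T(f)$, but the feature of a product is not the product of the features. We do not use that theorem.

Next we turn to compactness. Necessary conditions are found in \cite{EHPR22}, and a characterization is left open for both $\M$ and $\M_f^\infty$. We give one in Theorem \ref{thm:compact}. The main new condition says that, for a compact set $A$ and a thickening $A^r$, finitely many numbers meet all of the intervals $[\mu(A),\mu(A^r)]$. If the supports are uniformly bounded away from the diagonal, in the sense of Corollary \ref{cor:bounded}, this is the only condition. We also show that the approximation theorem fails on every set that is not relatively compact (Theorem \ref{thm:sets}).

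Lastly, consider measures on the triangle $0\le b<d\le R$, with the sup norm as ground distance. We prove that the best worst-case error for $1$-Lipschitz functions and $N$ features is exactly $R/(2n)$, where $\binom{n-1}2\le N<\binom n2$ (Theorem \ref{thm:rate}). Lattice translates of a single template come arbitrarily close to this value.

\subsection{Related Work}
Template functions were introduced for diagrams by Perea, Munch and Khasawneh \cite{PMK22}, who also described the relatively compact sets of diagrams; see \cite{BH22} for metric pairs. Partial transport comes from \cite{FG10} and was developed for persistence in \cite{DL21,BE24,Che24}. Recent linear representations of persistence measures include persistence spheres \cite{Peg26} and TEMPLE \cite{BMMSV26}. These use specially designed functions, in the second case at every dyadic scale. They come with inverse estimates, which we do not claim for an arbitrary template.

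Completeness of translates on a half-line is classical \cite{Nym50,Lax59}, and Hedenmalm \cite{Hed89} studied the analogous problem on a quadrant. We reduce to the half-line by a Fourier transform along $\Delta$. The passage from small scales to differential equations in Section \ref{sec:small} is the idea of Zalcman \cite{Zal73}.

The closest result to our compactness criterion is due to Jylh\"a and Rajala \cite[Theorem 1.3]{JR15}. They characterize $W_\infty$-convergence of compactly supported probability measures, and observe that the masses of separated pieces must eventually be constant. Our condition at infinity is modeled on the compactness criterion for spaces of bounded functions \cite[Section IV.5]{DS58}.

\section{Background}

\subsection{Spaces of Measures}
Fix $1\le q\le\infty$ and let $\|\cdot\|$ be the $q$-norm in the coordinates $(b,d)$. The distance $\ell(\x):=\|\x-\Delta\|$ is a constant multiple of $d-b$. For a nonempty compact set $A\subset\w$ and $r\ge0$, put
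\[\ell(A):=\min_A\ell,\qquad A^r:=\{\x\in\R^2\mid\|\x-A\|\le r\}.\]
If $r<\ell(A)$, then $A^r$ is a compact subset of $\w$ with $\ell(A^r)=\ell(A)-r$. We regard $C_c(\w)$ as the space of real continuous functions on $\R^2$ whose whole support is a compact subset of $\w$.

\begin{definition}
Let $\M$ be the set of positive Radon measures on $\w$, and let
\[\M^\infty:=\{\mu\mid \ell\text{ is bounded on }\spt\mu\},\qquad
\M_f:=\{\mu\mid\mu(\{\ell>\eps\})<\infty\text{ for all }\eps>0\}.\]
We put $\M_f^\infty:=\M^\infty\cap\M_f$. For $1\le p<\infty$ we put $\M^p:=\{\mu\mid\int\ell^p\,d\mu<\infty\}\subset\M_f$.
\end{definition}

\subsection{Partial Optimal Transport and Interleavings}
A \emph{coupling} of $\mu,\nu\in\M$ is a Borel measure $\pi$ on $\ow\times\ow$ whose marginals restrict to $\mu$ and $\nu$ on $\w$. It need not be locally finite along $\Delta\times\Delta$. Its \emph{cost} is the $\pi$-essential supremum of $\|\x-\y\|$, and $\OT_\infty(\mu,\nu)\in[0,\infty]$ is the infimum of the costs. The ground distance $\min(\|\x-\y\|,\ell(\x)+\ell(\y))$ of \cite{EHPR22} gives the same infimum, because mass can be rerouted through $\Delta$. Unless we say otherwise, all spaces of measures carry $\OT_\infty$.

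\begin{definition}
Let $r>0$. Measures $\mu,\nu\in\M$ are \emph{$r$-interleaved} if $\mu(A)\le\nu(A^r)$ and $\nu(A)\le\mu(A^r)$ for every compact $A\subset\w$ with $\ell(A)>r$.
\end{definition}

We need the following weighted form of Hall's marriage theorem.

\begin{theorem}[{\cite[Chapter II, \S\S1--2]{FF62}}]\label{thm:hall}
Consider a finite bipartite graph with nonnegative vertex weights and some marked vertices. Suppose that every set of marked vertices lying on one side weighs at most as much as its set of neighbors. Then there are nonnegative edge weights whose sum at each vertex is at most the weight of that vertex, with equality at the marked vertices.
\end{theorem}

The next lemma is a version of Strassen's theorem \cite{Str65} for partial transport. Its easy half is essentially \cite[Lemma 5.2]{EHPR22}.

\begin{lemma}\label{lem:interleave}
For $\mu,\nu\in\M$, the distance $\OT_\infty(\mu,\nu)$ is the infimum of those $r$ for which $\mu$ and $\nu$ are $r$-interleaved.
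\end{lemma}
\begin{proof}
If $\pi$ has cost at most $r<\ell(A)$, then $\mu(A)=\pi(A\times A^r)\le\nu(A^r)$, and symmetrically.

Conversely, let $\mu,\nu$ be $r$-interleaved and let $\eta>0$. Subdividing a Whitney decomposition, partition $\w$ into nonempty Borel cells $C_i$ of diameter at most $\eta$ whose closures form a locally finite family of compact subsets of $\w$. Call $i$ \emph{deep} if $\ell(\overline C_i)>r$, and write $i\sim j$ if the distance between $\overline C_i$ and $\overline C_j$ is at most $r$. Let $I$ be a finite set of deep indices and $A=\bigcup_{i\in I}\overline C_i$. The set $N(I)$ of neighbors of $I$ is finite, and
\[\sum_{i\in I}\mu(C_i)\le\mu(A)\le\nu(A^r)\le\sum_{j\in N(I)}\nu(C_j).\]
The same holds with $\mu$ and $\nu$ exchanged. Apply Theorem \ref{thm:hall} to two copies of $N(I)$, with $I$ marked in both. We obtain numbers $m_{ij}\ge0$, zero unless $i\sim j$, such that
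\[\sum_jm_{ij}\le\mu(C_i),\qquad\sum_jm_{ji}\le\nu(C_i)\]
for all $i$, with equality for $i\in I$. Let $I$ exhaust the deep indices and pass to a subsequence along which every $m_{ij}$ converges. The inequalities persist by Fatou's lemma. Equality holds in the limit for every deep $i$, since such an $i$ has finitely many neighbors.

Now give mass $m_{ij}$ to the product of the normalized restrictions $\mu|_{C_i}$ and $\nu|_{C_j}$. What remains of $\mu$ and $\nu$ lies in cells that are not deep, where $\ell\le r+\eta$. Matching this remainder to $\Delta$ gives a coupling of cost at most $r+2\eta$.
\end{proof}

The following facts are known on $\M^\infty$ \cite{DL21,EHPR22}. We need them on all of $\M$.

\begin{lemma}\label{lem:complete}
$\OT_\infty$ is a complete extended metric on $\M$. Every feature $\hat g$ is continuous, and the subspaces $\M^\infty$, $\M_f$ and $\M_f^\infty$ are closed.
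\end{lemma}
\begin{proof}
Interleavings compose, which gives the triangle inequality. Measures at distance zero agree on compact sets, so they are equal. Suppose that $\mu,\nu$ are $r$-interleaved. By inner regularity, $\mu(\{\ell>c+r\})\le\nu(\{\ell>c\})$ for all $c>0$, which gives closedness. For $g\ge0$ and $r<\ell(\supp g)$, let $g_-(\x)$ and $g_+(\x)$ be the minimum and maximum of $g$ on the closed $r$-ball about $\x$. Integrating over superlevel sets gives $\int g_-\,d\nu\le\int g\,d\mu\le\int g_+\,d\nu$. Letting $r\to0$ shows that $\hat g$ is continuous at $\nu$.

A Cauchy sequence $(\mu_n)$ is bounded on each compact set, so some subsequence $\mu_{n_k}$ converges vaguely to a measure $\mu\in\M$. Suppose that $\OT_\infty(\mu_n,\mu_m)<r$ for $n,m\ge n_0$. For $n\ge n_0$ and $\ell(A)>2r$,
\[\mu_n(A)\le\limsup_k\mu_{n_k}(A^r)\le\mu(A^r),\qquad
\mu(A)\le\liminf_k\mu_{n_k}(A^r)\le\mu_n(A^{2r}).\]
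Hence $\OT_\infty(\mu_n,\mu)\le2r$.
\end{proof}

\subsection{Uniqueness Theorems}
We will use three classical results.

\begin{theorem}[Titchmarsh; {\cite[Theorem 4.3.3]{Hor90}}]\label{thm:titchmarsh}
If $\alpha,\beta$ are nonzero compactly supported complex measures on $\R$, then $\alpha*\beta\ne0$ and $\max\spt(\alpha*\beta)=\max\spt\alpha+\max\spt\beta$.
\end{theorem}

\begin{theorem}[Beurling--Lax; \cite{Lax59}]\label{thm:lax}
The transform $\phi\mapsto\int\phi(t)e^{it\zeta}dt$ maps each nonzero closed subspace of $L^2(0,\infty)$ that is invariant under right translations onto $\Theta H^2$. Here $H^2$ is the Hardy space of the upper half-plane and $\Theta$ is an inner function depending on the subspace.
\end{theorem}

\begin{theorem}[Holmgren; {\cite[Theorem 8.6.8]{Hor90}}]\label{thm:holmgren}
Let $U_1\subset U_2\subset\R^2$ be open convex sets and let $P\ne0$ be a homogeneous polynomial. Suppose that every line which meets $U_2$, and whose normal is a zero of $P$, also meets $U_1$. If a distribution $\sigma$ on $U_2$ satisfies $P(\partial)\sigma=0$ and vanishes on $U_1$, then $\sigma=0$.
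\end{theorem}

\section{Universal Template Systems}

In this section we prove the approximation theorem. We first reduce it to a uniqueness problem for signed measures. We then solve that problem with one scale, with two scales, and with small scales.

\subsection{Reduction to Separation}

\begin{definition}
A family $G\subset C_c(\w)$ is \emph{universal} for $X\subset\M$ if the polynomials in the features $\hat g$, $g\in G$, are dense in $C(X,\R)$ for the compact-open topology. For $f\in C_c(\w)$ and $\Lambda\subset\R\setminus\{0\}$, let
\[T_\Lambda(f):=\{f((\,\cdot-\y)/a)\mid a\in\Lambda,\ \y\in\R^2\}\cap C_c(\w).\]
We write $T(f)$ when $\Lambda=\R\setminus\{0\}$.
\end{definition}

By the Stone--Weierstrass theorem, $G$ is universal for $X$ if its features separate the points of $X$. The converse holds because two-point sets are compact. Thus $G$ is universal if and only if no nonzero difference $\sigma=\mu-\nu$ of elements of $X$ annihilates $G$. The same is true for any metric on $X$ that makes the features continuous. This includes the partial $p$-optimal transport distance $\OT_p$ on $\M^p$, for which convergence implies vague convergence \cite[Section 3]{DL21}.

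For the rest of this section we use the coordinates $s=b$ and $t=d-b$, so that $\w=\{t>0\}$. We assume $f\ne0$. Translating $f$ does not change $T_\Lambda(f)$, so in proofs and examples we normalize $f$ by
\begin{equation}\label{eq:normal}
\min\{t\mid(s,t)\in\supp f\}=0.
\end{equation}
Write $f_a(\x)=f(\x/a)$. For $a>0$, the system $T_{\{a\}}(f)$ then consists of the functions $f_a(s-u,t-v)$ with $u\in\R$ and $v>0$. The Fourier--Laplace transform of $f$ is the entire function
\[\Phi(\xi,\zeta):=\iint f(s,t)e^{i(s\xi+t\zeta)}\,ds\,dt,\qquad(\xi,\zeta)\in\CC^2.\]
Its zero set is not affected by the normalization. A \emph{non-real line} is a set $\{(\xi,c\xi)\mid\xi\in\CC\}$ with $c\in\CC\setminus\R$.

\subsection{One Scale}
Let $\sigma$ be a difference of elements of $\M_f$, let $g\in C_c(\R^2)$, and let $\xi\in\R$. Define a function $g^\xi$ on $\R$ and a complex Radon measure $\sigma^\xi$ on $(0,\infty)$ by
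\[g^\xi(t):=\int g(s,t)e^{is\xi}ds,\qquad\int k\,d\sigma^\xi:=\int k(t)e^{-is\xi}\,d\sigma(s,t).\]
The measure $\sigma^\xi$ has finite variation on $[\eps,\infty)$ for every $\eps>0$.

\begin{lemma}\label{lem:slices}
Let $\sigma$ be a difference of elements of $\M_f$ and let $a>0$.
\begin{enumerate}
\item If $\sigma$ annihilates $T_{\{a\}}(f)$, then $\int(f_a)^\xi(t-v)\,d\sigma^\xi(t)=0$ for all $\xi\in\R$ and $v>0$.
\item For all but countably many $\xi$, we have $\min\supp f^\xi=0$.
\item If $\sigma^\xi=0$ for all but countably many $\xi$, then $\sigma=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Multiply the identity $\int f_a(s-u,t-v)\,d\sigma=0$ by $e^{-iu\xi}$ and integrate over $u\in\R$. Fubini's theorem applies because $|\sigma|(\{t\ge v\})<\infty$.

(2) By \eqref{eq:normal}, every $f^\xi$ vanishes on $(-\infty,0]$, and there are $t_n\downarrow0$ with $f(\cdot,t_n)\not\equiv0$. Each $\xi\mapsto f^\xi(t_n)$ is a nonzero entire function. So, outside a countable set of $\xi$, we have $f^\xi(t_n)\ne0$ for all $n$.

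(3) Fix $k\in C_c(0,\infty)$. The projection of $k(t)\sigma$ to the $s$-axis is a finite measure. Its Fourier transform $\xi\mapsto\int k\,d\sigma^\xi$ is continuous and vanishes on a dense set. Hence $\sigma$ annihilates every product $j(s)k(t)$ with $j\in C_c(\R)$, and so $\sigma=0$.
\end{proof}

\begin{lemma}\label{lem:top}
Let $\phi\in C_c(\R,\CC)$ satisfy $\min\supp\phi=0$. Let $\lambda$ be a complex Radon measure on $(0,\infty)$ whose support is bounded above. If $\int\phi(t-v)\,d\lambda(t)=0$ for all $v>0$, then $\lambda=0$.
\end{lemma}
\begin{proof}
Suppose not, and let $R=\max\spt\lambda>0$. Put $\alpha=\lambda|_{[R/2,R]}$ and $\beta(t)=\phi(-t)$. For $v\ge R/2$ we have $(\alpha*\beta)(v)=\int\phi(t-v)\,d\lambda(t)=0$. But Theorem \ref{thm:titchmarsh} gives $\max\spt(\alpha*\beta)=R$.
\end{proof}

\begin{proposition}\label{prop:one}
For every nonzero $f$, the system $T_{\{1\}}(f)$ is universal for $\M_f^\infty$.
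\end{proposition}
\begin{proof}
Let $\sigma$ be a difference of elements of $\M_f^\infty$ that annihilates $T_{\{1\}}(f)$. Each $\sigma^\xi$ has support bounded above. By Lemma \ref{lem:slices}(1),(2) and Lemma \ref{lem:top}, $\sigma^\xi=0$ for all but countably many $\xi$. Now apply Lemma \ref{lem:slices}(3).
\end{proof}

For templates that factor in birth and death, the bound on mass can be dropped.

\begin{proposition}\label{prop:product}
If $f\ne0$ has the form $g(b)h(d)$, then $T_{\{1\}}(f)$ is universal for $\M^\infty$.
\end{proposition}
\begin{proof}
Translate so that $\max\supp g=0=\min\supp h$. The system consists of the functions $g(b-u)h(d-v)$ with $u<v$. Let it be annihilated by $\sigma$, with $d-b\le R$ on $\spt\sigma$. For fixed $u$, the measure $k\mapsto\int g(b-u)k(d)\,d\sigma$ on $(u,\infty)$ is supported in $(u,u+R]$. It vanishes by Lemma \ref{lem:top}.

Now fix a nonzero $k\in C_c(\R)$ and let $v=\min\supp k$. The measure $j\mapsto\int j(b)k(d)\,d\sigma$ on $(-\infty,v)$ is supported in $[v-R,v)$. We have just shown that it annihilates $g(\cdot-u)$ for all $u<v$, so it vanishes by the mirror image of Lemma \ref{lem:top}. Thus $\sigma$ annihilates all products $j(b)k(d)\in C_c(\w)$, and $\sigma=0$.
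\end{proof}

\subsection{Two Scales}
When persistence is unbounded, the support of $\sigma^\xi$ may have no top point. The following lemma replaces Lemma \ref{lem:top}.

\begin{lemma}\label{lem:pair}
Let $\phi_1,\phi_2\in C_c(\R,\CC)$ be supported in $[0,\infty)$, with $\min\supp\phi_1=0$. Assume that their transforms $\int\phi_j(t)e^{it\zeta}dt$ have no common zero with $\im\zeta>0$. Let $\lambda$ be a complex Radon measure on $(0,\infty)$ with finite variation on every $[\eps,\infty)$. If $\int\phi_j(t-v)\,d\lambda(t)=0$ for $j=1,2$ and all $v>0$, then $\lambda=0$.
\end{lemma}
\begin{proof}
Let $E\subset L^2(0,\infty)$ be the closed span of the right translates of $\phi_1$ and $\phi_2$, and let $\Theta$ be as in Theorem \ref{thm:lax}. Then $\Theta$ divides the inner factors of both transforms, so it has no zeros. The transforms are entire, so their inner factors have no singular measure on the real axis \cite[Section II.6]{Gar07}. Hence $\Theta$ is a constant multiple of $e^{i\gamma\zeta}$ for some $\gamma\ge0$, that is, $E=L^2(\gamma,\infty)$. Since $\phi_1\in E$, we have $\gamma=0$.

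Given $\psi\in C_c(0,\infty)$, put $w(\tau)=\int\psi(t-\tau)\,d\lambda(t)$ for $\tau\ge0$. This function is continuous, bounded and integrable, so it lies in $L^2(0,\infty)$. For $v\ge0$, Fubini's theorem gives
\[\int_0^\infty w(\tau)\phi_j(\tau-v)\,d\tau=\int_0^\infty\psi(y)\int\phi_j(t-y-v)\,d\lambda(t)\,dy=0.\]
Thus $\overline w\perp E$, so $w=0$. In particular $\int\psi\,d\lambda=w(0)=0$.
\end{proof}

\begin{proposition}\label{prop:two}
If $\Phi^{-1}(0)$ contains no non-real line, then $T_{\{1,a\}}(f)$ is universal for $\M_f$ for all but countably many $a>0$. Otherwise, there are two distinct finite measures, with all moments finite, that $T(f)$ does not separate.
\end{proposition}
\begin{proof}
The set $V=\Phi^{-1}(0)$ is a union of countably many irreducible analytic curves $V_j$, and two distinct irreducible curves meet in a countable set \cite[\S5]{Chi89}. Suppose that $V_k$ is not a line through $0$, and fix $j$ and a nonzero point $\omega\in V_j$. If $aV_j=V_k$, then $a\omega$ lies in the countable set $V_k\cap\CC\omega$. So this happens for only countably many $a>0$. Discard these values for all such pairs $(j,k)$. For every remaining $a$, the set
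\[V\cap a^{-1}V=\bigcup_{j,k}V_j\cap a^{-1}V_k\]
is the union of a countable set and of lines through $0$ contained in $V$.

Assume that $V$ contains no non-real line. Then these lines contain no point $(\xi,\zeta)$ with $\xi\in\R\setminus\{0\}$ and $\im\zeta>0$. The transforms of $f^\xi$ and $(f_a)^\xi$ are $\Phi(\xi,\zeta)$ and $a^2\Phi(a\xi,a\zeta)$. For all but countably many real $\xi$, they therefore have no common zero with $\im\zeta>0$. Lemmas \ref{lem:slices} and \ref{lem:pair} now give the first claim.

Suppose instead that $\Phi(\xi,c\xi)\equiv0$ with $c\notin\R$. Differentiating at $\xi=0$ shows that $f$ integrates to zero against every polynomial in $z=s+ct$. Since $f$ is real, we may conjugate and assume $\im c>0$. By a change of variables, every $g\in T(f)$ has the same property. The map $z$ sends $\w$ onto the upper half-plane, where the function $H(z)=\exp(-\sqrt{1-iz})$, with the principal root, is holomorphic. It is a locally uniform limit of polynomials there, so
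\[\sigma:=\re H(s+ct)\,ds\,dt\]
annihilates $T(f)$. This measure is nonzero because $H$ is not constant. Finally $|H(z)|\le\exp(-\sqrt{|1-iz|/2})$, so the positive and negative parts of $\sigma$ have all moments finite.
\end{proof}

\subsection{Small Scales}\label{sec:small}

\begin{proposition}\label{prop:small}
Let $\Lambda\subset(0,\infty)$ satisfy $\inf\Lambda=0$. If $\int f\ne0$, then $T_\Lambda(f)$ is universal for $\M$. If $\int f(s,t)\,ds\ne0$ for some $t$, then $T_\Lambda(f)$ is universal for $\M^\infty$.
\end{proposition}
\begin{proof}
Let $\sigma$ annihilate $T_\Lambda(f)$ and let $\psi\in C_c^\infty(\w)$. The function
\[\Gamma(a):=\iint\psi(\x-a\z)f(\z)\,d\z\,d\sigma(\x)\]
is smooth near $a=0$, since for small $|a|$ only points $\x$ in a fixed compact subset of $\w$ contribute. For small $a\in\Lambda$,
\[a^2\Gamma(a)=\int\psi(\y)\int f_a(\x-\y)\,d\sigma(\x)\,d\y=0.\]
The zeros of $\Gamma$ accumulate at $0$, so all of its derivatives vanish there. With $P_k(\eta):=\int(\z\cdot\eta)^kf(\z)\,d\z$, this says that $P_k(\partial)\sigma=0$ on $\w$, in the sense of distributions, for every $k\ge0$.

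If $P_0=\int f\ne0$, then $\sigma=0$. If $t\mapsto\int f(s,t)\,ds$ is not identically zero, then one of its moments $P_k(0,1)$ is nonzero. Suppose that $\sigma$ vanishes on $U_1=\{t>R\}$. A line whose normal is a zero of $P_k$ is not parallel to $\Delta$, so it meets $U_1$. Theorem \ref{thm:holmgren} with $U_2=\w$ gives $\sigma=0$.
\end{proof}

\subsection{The Approximation Theorem}

\begin{theorem}\label{thm:main}
Let $f\in C_c(\w)$ be nonzero.
\begin{enumerate}
\item The translates of $f$ are universal for $\M_f^\infty$. That is, let $F:\M_f^\infty\to\R$ be continuous, let $K\subset\M_f^\infty$ be compact, and let $\eps>0$. Then there are $\y_1,\dots,\y_N\in\R^2$ with $f(\cdot-\y_i)\in C_c(\w)$, and a polynomial $p$, such that
\[\sup_{\mu\in K}\left|p\left(\int f(\x-\y_1)\,d\mu(\x),\dots,\int f(\x-\y_N)\,d\mu(\x)\right)-F(\mu)\right|<\eps.\]
\item $T(f)$ is universal for $\M_f$ if and only if $\Phi^{-1}(0)$ contains no non-real line. In that case $T_{\{1,a\}}(f)$ is universal for all but countably many $a>0$. The same holds for each $(\M^p,\OT_p)$ with $1\le p<\infty$.
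\item $T(f)$ is universal for $\M^\infty$ if and only if $f$ has nonzero integral along some line parallel to $\Delta$.
\item $T(f)$ is universal for $\M$ if and only if $\int f\ne0$.
\end{enumerate}
In \textup{(3)} and \textup{(4)}, one may replace $T(f)$ by $T_\Lambda(f)$ for any $\Lambda\subset(0,\infty)$ with $\inf\Lambda=0$.
\end{theorem}
\begin{proof}
Part (1) is Proposition \ref{prop:one}. Part (2) is Proposition \ref{prop:two}, since $\M^p$ lies in $\M_f$ and contains every finite measure with all moments finite. Sufficiency in (3) and (4) is Proposition \ref{prop:small}. If the condition in (3) fails, then $T(f)$ does not separate length measure on the line $\{t=1\}$ from the zero measure. If $\int f=0$, then $T(f)$ does not separate Lebesgue measure on $\w$ from the zero measure.
\end{proof}

The sets of scales in the theorem cannot be reduced in general.

\begin{counterexample}\label{ex:scales}
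Let $g,h\ge0$ be smooth functions on $\R$ with support $[0,1]$.

(a) \emph{One scale does not suffice in \textup{(2)}, even if $f\ge0$.} Let $f=g(s)(h(t)+2h(t-1))$ and $w(t)=2^{-t}\cos\pi t$. Since $w(t)+2w(t+1)=0$, the measure $w(t/a)\,dt$ on the ray $\{s=0,\ t>0\}$ annihilates $T_{\{a\}}(f)$. Its positive and negative parts have all moments finite.

(b) \emph{The condition $\inf\Lambda=0$ is needed in \textup{(3)} and \textup{(4)}.} Let $f=g'(s)h(t)+g(s)h(t-1)$. Then $\int f>0$, but $\int f(s,t)\,ds=0$ for $t\le1$. If $a_0=\inf\Lambda>0$, then length measure on $\{t=a_0\}$ annihilates $T_\Lambda(f)$.

(c) \emph{On $\M$, one scale suffices for no template.} The function $\Phi$ has a zero $(\xi,\zeta)$. Otherwise, being of exponential type, it would be the exponential of an affine function, contrary to the Riemann--Lebesgue lemma. The nonzero measure $\re e^{i(s\xi+t\zeta)/a}\,ds\,dt$ annihilates $T_{\{a\}}(f)$.
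\end{counterexample}

\section{Relatively Compact Sets of Measures}

We now describe the sets to which Theorem \ref{thm:main} applies. By Lemma \ref{lem:complete}, a subset of $\M$, $\M^\infty$, $\M_f$ or $\M_f^\infty$ is relatively compact if and only if it is totally bounded. So one criterion serves all four spaces.

\subsection{Two Conditions}
The first condition is local.

\begin{definition}
A set $S\subset\M$ is \emph{finitely pierced} (FP) if, for every compact $A\subset\w$ and $0<r<\ell(A)$, some finite set of real numbers meets all of the intervals
\[[\mu(A),\mu(A^r)],\qquad\mu\in S.\]
\end{definition}

This implies that the masses $\mu(A)$ are bounded. When they are bounded, the condition holds if they take finitely many values, or if $\mu(A^r\setminus A)$ has a positive lower bound. It fails for the set $\{\frac1n\delta_\x\mid n\ge1\}$, which satisfies all of the necessary conditions in \cite{EHPR22}.

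The second condition concerns behavior outside compact sets. A \emph{test} is a pair $(A,m)$ with $A\subset\w$ nonempty and compact, and $m\ge0$. Its \emph{radius} for $\mu$ is
\[\rho_\mu(A,m):=\min\Bigl(1,\ \ell(A),\ \inf\{r\in[0,\ell(A))\mid\mu(A^r)\ge m\}\Bigr),\]
where $\inf\emptyset=\infty$. It measures how far $A$ must be thickened to collect mass $m$ or to reach the diagonal. When $A$ is a point, this is a truncation of the pseudo-distance to a measure of \cite{CCM11}.

\begin{definition}
A set $S\subset\M$ is \emph{compactly determined} (CD) if for every $\eps>0$ there is a compact $L\subset\w$ with the following property. For each test $(A,m)$ there is a test $(A',m')$ with $A'\subset L$ such that $|\rho_\mu(A,m)-\rho_\mu(A',m')|\le\eps$ for all $\mu\in S$.
\end{definition}

\begin{lemma}\label{lem:radius}
The map $A\mapsto\rho_\mu(A,m)$ is $1$-Lipschitz for the Hausdorff distance, and
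\[\min(1,\OT_\infty(\mu,\nu))=\sup_{(A,m)}|\rho_\mu(A,m)-\rho_\nu(A,m)|.\]
\end{lemma}
\begin{proof}
Let $r>\rho_\mu(A,m)$, and let $B$ be at Hausdorff distance $\eta$ from $A$. If $r+\eta<\min(1,\ell(B))$, then $r<\min(1,\ell(A))$, and so $\mu(B^{r+\eta})\ge\mu(A^r)\ge m$. Whether or not this case occurs, $\rho_\mu(B,m)\le r+\eta$. This proves the first claim.

Similarly, let $\mu,\nu$ be $\eta$-interleaved. If $r+\eta<\min(1,\ell(A))$, then $\nu(A^{r+\eta})\ge\mu(A^r)\ge m$. So $\rho_\nu(A,m)\le r+\eta$ in all cases. By Lemma \ref{lem:interleave}, the supremum is at most $\min(1,\OT_\infty(\mu,\nu))$.

Conversely, suppose that the supremum is less than some $\eta<1$, and let $\ell(A)>\eta$. Since $\rho_\mu(A,\mu(A))=0$, we have $\rho_\nu(A,\mu(A))<\eta$. Hence $\nu(A^\eta)\ge\mu(A)$. By symmetry, $\mu$ and $\nu$ are $\eta$-interleaved.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:compact}
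A set $S\subset\M$ is relatively compact if and only if it is finitely pierced and compactly determined.
\end{theorem}
\begin{proof}
Let $S$ be totally bounded. Given $\eps>0$, choose $\mu_1,\dots,\mu_n$ such that each $\mu\in S$ is $\eps$-interleaved with some $\mu_i$. If $2\eps<\ell(A)$, then
\[\mu(A)\le\mu_i(A^\eps)\le\mu(A^{2\eps}).\]
Taking $\eps=r/2$ proves FP. Next, the vectors $(\rho_{\mu_i}(A,m))_{i\le n}$ lie in $[0,1]^n$. So there are finitely many tests whose vectors are $\eps$-dense, in the sup norm, among those of all tests. Let $L$ be the union of their compact sets. By Lemma \ref{lem:radius}, $L$ satisfies the definition of CD with $3\eps$ in place of $\eps$.

Conversely, assume FP and CD. Let $0<\eps<1/6$, take $L$ from CD, and choose a finite set $Z\subset L$ with $L\subset Z^\eps$. There are finitely many pairs $(B,k)$ with $\emptyset\ne B\subset Z$, $k\ge0$ an integer, and $(k+1)\eps<\ell(B)$. For each pair, FP gives a finite set meeting every interval $[\mu(B^{k\eps}),\mu(B^{(k+1)\eps})]$ with $\mu\in S$. Label each $\mu\in S$ by choosing such a meeting point for every pair. There are finitely many labels. If $\mu$ and $\nu$ have the same label, then
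\begin{equation}\label{eq:label}
\mu(B^{k\eps})\le\nu(B^{(k+1)\eps})\qquad\text{for every pair }(B,k).
\end{equation}

Fix such $\mu,\nu$, a nonempty $B\subset Z$, and $m\ge0$. Let $k$ be the least integer with $k\eps>\rho_\mu(B,m)$. If $(k+1)\eps<\min(1,\ell(B))$, then \eqref{eq:label} gives $\nu(B^{(k+1)\eps})\ge m$. In all cases, $\rho_\nu(B,m)\le(k+1)\eps\le\rho_\mu(B,m)+2\eps$. By symmetry, $|\rho_\mu(B,m)-\rho_\nu(B,m)|\le2\eps$.

Every nonempty compact $A'\subset L$ is within Hausdorff distance $\eps$ of $Z\cap(A')^\eps$. By Lemma \ref{lem:radius}, $|\rho_\mu-\rho_\nu|\le4\eps$ on the tests in $L$. By CD, $|\rho_\mu-\rho_\nu|\le6\eps$ on all tests, and so $\OT_\infty(\mu,\nu)\le6\eps$. Thus $S$ is a finite union of sets of diameter at most $6\eps$, and it is totally bounded.
\end{proof}

Condition CD simplifies for the measures met in practice. Let $\M_b\subset\M_f^\infty$ consist of the measures for which $\spt\mu\cap\{\ell\ge\eps\}$ is bounded for every $\eps>0$. It contains all measures with bounded support, and all diagrams with finitely many points in each $\{\ell\ge\eps\}$.

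\begin{corollary}\label{cor:bounded}
A set $S\subset\M_b$ is relatively compact in $\M$ if and only if it is finitely pierced and $\bigcup_{\mu\in S}\spt\mu\cap\{\ell\ge\eps\}$ is bounded for every $\eps>0$.
\end{corollary}
\begin{proof}
Let $S$ be relatively compact. Choose $\mu_1,\dots,\mu_n\in S$ such that each $\mu\in S$ is $\eps/4$-interleaved with some $\mu_i$. If $\x\in\spt\mu$ and $\ell(\x)\ge\eps$, then $\mu_i(\{\x\}^{\eps/2})\ge\mu(\{\x\}^{\eps/4})>0$. So $\x$ lies within $\eps/2$ of the bounded set $\spt\mu_i\cap\{\ell\ge\eps/2\}$.

For the converse we verify CD. Let $0<\eps<1$ and write $\mu'=\mu|_{\{\ell\ge\eps\}}$, so that $\OT_\infty(\mu,\mu')\le\eps$. Some nonempty compact $D\subset\w$ carries $\mu'$ for all $\mu\in S$. Choose a compact segment $J\subset\w\setminus D^1$ on which $\ell$ takes every value in $[\eps,1]$, and put $L=(D^1\cap\{\ell\ge\eps\})\cup J$.

Let $(A,m)$ be a test. If $\ell(A)<\eps$, use the test $(J,0)$, whose radius is always $0$. Otherwise put $c=\min(1,\ell(A))$ and $A'=(A\cap D^1)\cup\{\z\}$, where $\z\in J$ and $\ell(\z)=c$. Then $A'\subset L$, $\ell(A')=c$, and $(A')^r\cap D=A^r\cap D$ for $r<c$. Hence $\rho_{\mu'}(A,m)=\rho_{\mu'}(A',m)$. Lemma \ref{lem:radius} gives $|\rho_\mu(A,m)-\rho_\mu(A',m)|\le2\eps$.
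\end{proof}

For diagrams, all masses are integers, so FP says only that each compact set contains a bounded number of points. Corollary \ref{cor:bounded} thus recovers the criterion of \cite{PMK22}. Outside $\M_b$, a condition of the type CD cannot be avoided.

\begin{counterexample}
Let $\mathbf e$ be a unit vector parallel to $\Delta$, and let $\x\in\w$ satisfy $\ell(\x)=2$. For $c\in[0,1]^\N$, put $\mu_c=\sum_n2^{-n}\delta_{\x+(10n+c_n)\mathbf e}$. Matching corresponding atoms, and testing interleavings on single atoms, gives $\OT_\infty(\mu_c,\mu_{c'})=\sup_n|c_n-c'_n|$. This family in $\M_f^\infty$ is bounded and uniformly tight, and it has constant total mass. It is FP, because $\mu_c(A)$ takes finitely many values for each compact $A$. Yet it is isometric to a ball in the space of bounded sequences. Any compactness criterion for $\M_f^\infty$ must therefore contain one for that space.
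\end{counterexample}

\subsection{Where Approximation Is Possible}

\begin{theorem}\label{thm:sets}
Let $X$ be one of $\M_f^\infty$, $\M_f$, $\M^\infty$ and $\M$. Let $G$ be universal for $X$ and let $S\subset X$. Every $F\in C(X,\R)$ is a uniform limit on $S$ of polynomials in the features of $G$ if and only if $S$ is finitely pierced and compactly determined.
\end{theorem}
\begin{proof}
If $S$ is FP and CD, then its closure is a compact subset of $X$, and universality applies. Otherwise $S$ is not totally bounded, so it contains a uniformly separated sequence $(\mu_n)$. Let $L_n$ be increasing compact sets whose interiors exhaust $\w$. By the Tietze extension theorem, some $F\in C(X,\R)$ satisfies $F(\mu_n)=(2+\mu_n(L_n))^n$. A polynomial $P$ of degree $k$ in finitely many features satisfies $|P(\mu_n)|\le C(2+\mu_n(L_n))^k$ for large $n$. So $F-P$ is unbounded on $S$.
\end{proof}

If the masses of each compact set are bounded over $S$, the failure already occurs for a bounded Lipschitz function. Indeed, we may then assume that $(\mu_n)$ converges vaguely, so that every $P(\mu_n)$ converges. The function $F(\mu)=\min(1,\inf_n\OT_\infty(\mu,\mu_{2n}))$ does not converge along this sequence.

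\section{The Optimal Number of Features}

Theorem \ref{thm:main} gives no bound on the number of translates. On a bounded window, and with a well-chosen template, the optimal number can be found exactly. In this section $q=\infty$, so that $\ell(b,d)=(d-b)/2$. Fix $R>0$, let $Q=\{(b,d)\mid0\le b<d\le R\}$, and let $\M(Q)$ be the closed subspace of measures carried by $Q$. We assume no bound on their mass.

\begin{theorem}\label{thm:rate}
Let $n\ge3$.
\begin{enumerate}
\item For every $\eps>0$ there are $N=\binom{n-1}2$ translates $g_1,\dots,g_N\in C_c(\w)$ of one template with the following property. For every compact $K\subset\M(Q)$ and every $1$-Lipschitz $F:K\to\R$, some polynomial $p$ satisfies
\[\sup_K|F-p(\hat g_1,\dots,\hat g_N)|\le\frac R{2n}+\eps.\]
\item There are a compact $K\subset\M(Q)$ and a $1$-Lipschitz $F:K\to\R$ such that, for all $N<\binom n2$, all $g_1,\dots,g_N\in C_c(\w)$ and every function $p:\R^N\to\R$,
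\[\sup_K|F-p(\hat g_1,\dots,\hat g_N)|\ge\frac R{2n}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $0<\theta<R/n$ and $h=(R+\theta)/n$. The continuous function $\phi=1_{[0,h]}*\theta^{-1}1_{[-\theta,0]}$ has support $[-\theta,h]$, and $\sum_{i=0}^{n-1}\phi(x-ih)=1$ for $x\in[0,R]$. Hence the functions
\[g_{ij}(b,d)=\phi(b-ih)\phi(d-jh),\qquad0\le i,j\le n-1,\]
sum to $1$ on $Q$. Their supports have diameter $r:=h+\theta$. The $\binom{n-1}2$ functions with $j\ge i+2$ lie in $C_c(\w)$; let $\Psi:K\to\R^N$ list their features. On the part of $\w$ covered by the other supports we have $\ell\le r$.

Suppose that $\Psi(\mu)=\Psi(\nu)$. For $j\ge i+2$, the measures $g_{ij}\mu$ and $g_{ij}\nu$ have the same finite mass, and we couple them with each other. We match all other pieces to $\Delta$. This shows that $\OT_\infty(\mu,\nu)\le r$. So for each $y\in\Psi(K)$ there is a number $c_y$ with $|F-c_y|\le r/2$ on $\Psi^{-1}(y)$.

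Since $K$ is compact, $y$ has a neighborhood $U_y$ with $|F-c_y|<r/2+\theta$ on $\Psi^{-1}(U_y)$. Combine finitely many of the $c_y$ with a partition of unity on $\Psi(K)$ subordinate to the $U_y$. Approximate the resulting function within $\theta$ by a polynomial $p$. Then $|F-p\circ\Psi|\le r/2+2\theta$ on $K$, and it remains to take $\theta$ small.

(2) Now let $h=R/n$, and let $\x_1,\dots,\x_M$ be the points $(ih,jh)$ with integers $i\ge0$ and $i+2\le j\le n$. There are $M=\binom n2$ of them. They are at distance at least $h$ from each other and from $\Delta$. Let $\lambda$ be the uniform measure on $Q$ of total mass $1/2$, and put
\[\mu_c=\lambda+\sum_{k=1}^M(1+c_k)\delta_{\x_k},\qquad c\in[-1,1]^M.\]
We check that this family is FP. Let $A\subset\w$ be compact and $0<r<\ell(A)$. If $A$ misses $Q$, then all of the intervals contain $0$. Otherwise the convex set $Q$ contains a point of $A$ and, near $\Delta$, a point outside $A^r$. It therefore meets the open set $\{0<\|\x-A\|<r\}$, so $\lambda(A^r\setminus A)>0$. The intervals then have length bounded below and lie in $[0,2M+1]$, so a finite grid meets them all. By Corollary \ref{cor:bounded}, the closure $K$ of the family is compact.

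Let $F=\OT_\infty(\cdot,\mu_0)$. Given $g_1,\dots,g_N$ with $N<M$, choose $c\ne0$ with $\sum_kc_kg_i(\x_k)=0$ for all $i$. Rescale it so that $c\in[-1,1]^M$ and $c_k=1$ for some $k$. Then $\mu_c$ and $\mu_0$ have the same $N$ features. For every $r<h$,
\[\mu_c(\{\x_k\})=2>3/2\ge\mu_0(\{\x_k\}^r).\]
By Lemma \ref{lem:interleave}, $F(\mu_c)\ge h$, while $F(\mu_0)=0$. So the error is at least $h/2$ at one of these two measures.
\end{proof}

Thus the optimal worst-case error with $N$ features is $R/(2n)$ whenever $\binom{n-1}2\le N<\binom n2$, which is asymptotic to $R/\sqrt{8N}$. It does not improve if the features may depend on $K$ and $F$. The near-optimal features are indicators of non-overlapping squares, smoothed by a narrow step kernel. The experiments of \cite{EHPR22} use this same design in birth--persistence coordinates.

\section{Discussion}

On the completion of the finite measures of bounded persistence, any nonzero template at any fixed scale yields a universal family of features. Further scales, and conditions on the template, become necessary only when persistence or off-diagonal mass is unbounded. In each of the four spaces, uniform approximation of all continuous functions is possible exactly on the finitely pierced, compactly determined sets.

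Two questions remain. First, Theorem \ref{thm:main}(1) is qualitative. Recovering fine structure from a wide template is a deconvolution problem, and we have not bounded its conditioning or the degree of the polynomial. Second, on $\M^\infty$ one scale suffices for some templates (Proposition \ref{prop:product}) and not for others (Counterexample \ref{ex:scales}(b)). We do not know an exact criterion that tells them apart.

\end{document}
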